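# The Price of Varying Link Gains in Output Feedback Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulators for nonlinear systems in output feedback form rely on a chain of $r$ integrators joined by constant gains. This article asks what is lost when these link gains are unknown and vary. For the bare chain, with gains in $[1/\kappa,\kappa]$ and relative rates of variation at most $\Omega\ge1$, the overshoot of the state can be held to $O(\Omega^{\max\{r-3,0\}})$ by a controller that differentiates the output exactly. The exponent is sharp for wide gain ranges. If $r\ge4$, $\delta>0$, and $\kappa\ge\kappa_0(r,\delta)$, every deterministic causal output feedback has worst-case overshoot at least $c\,\Omega^{r-3-\delta}$, even if it knows the initial state. The loss concerns transients only. For minimum-phase plants whose link gains are smooth positive functions of the output and the exosignal, a switching regulator achieves global robust regulation, provided the steady-state input is a trigonometric sum with known bounds on its order and frequencies. This class includes the repulsive magnetic levitation model left open by Wang, Guay, and Braatz.

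## I. Introduction

Output regulation asks a controller to track references and reject disturbances produced by an exosystem. The global theory is most developed for plants in output feedback form [1], [2]. Wang, Guay, and Braatz [3], building on [4], treat this form at arbitrary relative degree $r$ by learning the steady-state generator from a Hankel matrix. Their later work [5] retains the same form. In these designs the nonlinear terms are uncertain, but the integrators between input and output are linked by unit gains. An input-driven filter can therefore copy the chain up to one unknown constant.

The magnetic levitation example of [3] breaks this structure, because its middle link has a gain proportional to $1/y^2$. The regulator nevertheless works in simulation. The authors suggest that it may tolerate such structural mismatch, and they leave the analysis open. Their example has $r=3$. It raises a question about the normal form itself: *what must any regulator pay when the links of the chain are unknown and move?*

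Several neighboring cases are understood. With the full state measured, one linear feedback stabilizes the chain for all link gains in a given positive interval, however fast they vary [6]. Output feedback designs exist when the links are known functions of the output satisfying dominance conditions [7], and when the links are known but the sensor gain varies [8], [9]. The classical peaking estimates [10] concern linear feedback with a prescribed fast decay rate. Limitations that hold for broad classes of nonlinear controllers have been traced to finite escape of unmeasured states [11], to large nonparametric uncertainty in discrete time [12], and to multiplicative observation noise in an unstable scalar plant [13]. We know of no published bound, valid for all controllers, that relates overshoot to the speed of the link gains.

This article gives such a bound, together with a controller that matches its exponent. Up to relative degree three, the optimal overshoot is bounded independently of the speed $\Omega$. For wide gain ranges, each further integrator costs one power of $\Omega$. The main contribution is the lower bound, Theorem 1. Its proof amplifies the controller's own actions through the last link while the first two links hide the effect. Theorem 2 is the upper bound. Theorem 3 shows that asymptotic regulation remains possible at every relative degree. It combines high-gain observers [14], switching in the spirit of Miller and Davison [15], and nonlinear internal models [16], [17].

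Section II states the problems and three auxiliary lemmas. Section III contains the main results, Section IV treats magnetic levitation, and Section V concludes.

**Notation:** $\|\cdot\|$ denotes the Euclidean norm, and $\operatorname{col}$ stacks vectors. The triple $(A_c,B_c,C_c)$ represents a chain of integrators with unit links, of the dimension required by the context. The positive constants $C$ and $c$ may change from line to line.

## II. Problem Formulation and Preliminaries

### A. System Model and Problem Formulation

Consider the plant and exosystem

$$
\begin{aligned}
\dot z&=f(z,y,v,w),\qquad \dot v=S(\sigma)v,\\
\dot x_k&=b_k(y,v,w)x_{k+1}+\sum_{l=2}^{k}a_{kl}(y,v,w)x_l+g_k(z,y,v,w),\quad 1\le k\le r,\\
y&=x_1,\qquad e=y-y_{\rm ref}(v,w),\qquad x_{r+1}=u.
\end{aligned}\tag{1}
$$

All functions are smooth, the *link gains* $b_k$ are positive, and $w,\sigma$ are unknown constants. The form used in [3] has $a_{kl}=0$, $b_1=\dots=b_{r-1}=1$, and constant $b_r$.

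**Problem 1.** Find a controller that measures only $e$, keeps every closed-loop solution bounded, and gives $e(t)\to0$.

To isolate the cost of the links, remove all other terms:

$$
\dot x_k=b_k(t)x_{k+1}\quad(1\le k\le r),\qquad x_{r+1}=u,\qquad y=x_1. \tag{2}
$$

For $\kappa,\Omega\ge1$, let $\mathcal B(\kappa,\Omega)$ be the set of gain vectors $b$ such that $1/\kappa\le b_k\le\kappa$ and each $\ln b_k$ is $\Omega$-Lipschitz.

A *controller* for (2) is any deterministic rule that determines $u$ on $[0,t]$ from $y$ on $[0,t]$. It may depend on $r,\kappa,\Omega$, and it may be discontinuous or infinite-dimensional. We require only well-posedness: for each initial state and each $b\in\mathcal B(\kappa,\Omega)$, the closed loop has a solution on $[0,\infty)$ with locally integrable input, and this solution is unique on every interval $[0,t]$.

**Problem 2.** Let $G_r(\kappa,\Omega)$ be the infimum of the numbers $G$ for which some controller gives
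$$\sup_{t\ge0}\|x(t)\|\le G\|x(0)\|,\qquad x(t)\to0,$$
for all $x(0)$ and all $b\in\mathcal B(\kappa,\Omega)$. Determine how $G_r(\kappa,\Omega)$ grows with $\Omega$.

### B. Assumptions

The following assumptions concern Problem 1.

**Assumption 1.** The eigenvalues of $S(\sigma)$ are simple and have zero real part.

**Assumption 2.** The regulator equations of (1) have a smooth solution $(\mathbf z,\mathbf x,\mathbf u)(v,w,\sigma)$ with $\mathbf x_1=y_{\rm ref}$. Along the exosystem, $\mathbf u$ belongs to the set $\mathcal T$ of real signals that are sums of at most $n$ terms $C_j\exp(\imath\omega_jt)$ with $|\omega_j|\le\bar\omega$. The numbers $n$ and $\bar\omega$ are known.

**Assumption 3** (Minimum phase). With $\bar z=z-\mathbf z$, there are a smooth, positive definite, radially unbounded function $V(\bar z)$ and a continuous function $\gamma$ such that $\dot V\le-\|\bar z\|^2+\gamma(e)e^2$.

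### C. Auxiliary Lemmas and the Internal Model

The first lemma is an interpolation inequality of Landau–Kolmogorov type.

**Lemma 1.** On a closed interval of length one, let $\dot x_k=b_kx_{k+1}+\phi_k$ for $1\le k\le N$, where $x_{N+1}=u$ is bounded. Suppose that $1/K\le b_k\le K$ and $|\phi_k|\le K(\phi_0+|x_1|+\dots+|x_k|)$ for a constant $\phi_0\ge0$. Then
$$\sup\|x\|\le C(K,N)\,(\phi_0+\sup|x_1|+\sup|u|).$$

*Proof.* Put $Q_k=\phi_0+\sum_{j\le k}\sup|x_j|$, and let $k<N$. On a subinterval of length $\ell\le1$, the function $x_{k+1}$ either vanishes somewhere or keeps its sign. Integrating the $k$th equation therefore gives $\min|x_{k+1}|\le CQ_k/\ell$ there. Since $|\dot x_{k+1}|\le CQ_{k+2}$,
$$Q_{k+1}\le CQ_k/\ell+C\ell Q_{k+2}.$$

We claim that $Q_k\le\epsilon Q_{k+1}+C_\epsilon Q_1$ for every $\epsilon>0$ and $k\le N$. This is trivial for $k=1$. For the induction step, choose $\ell$ small in the display, apply the claim for $k$ with a coefficient at most $\ell/(2C)$, and absorb $Q_{k+1}/2$. Taking $k=N$ and $\epsilon=1/2$ proves the lemma. ∎

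The second lemma is the high-gain observer construction of [14].

**Lemma 2.** For every dimension $N$ and every $\bar\beta\ge1$, there are a Hurwitz matrix $A_o$, matrices $B_o,K_o$, and $P>0$ such that
$$
\mathcal A(\beta)=\begin{bmatrix}A_c&\beta B_cK_o\\ B_oC_c&A_o\end{bmatrix}
$$
satisfies $\mathcal A(\beta)^\top P+P\mathcal A(\beta)\le-I$ for all $\beta\in[1/\bar\beta,\bar\beta]$.

*Proof.* Let $P_0>0$ solve $A_c^\top P_0+P_0A_c-P_0B_cB_c^\top P_0=-I$, and put $K_o=-\bar\beta B_c^\top P_0$. Choose $\lambda$ so that $A_\lambda=A_c-\lambda C_c$ is Hurwitz, and let $A_\lambda^\top P_1+P_1A_\lambda=-I$. For $\ell\ge1$, set $B_o=\operatorname{col}(\ell\lambda_1,\dots,\ell^N\lambda_N)$ and $A_o=A_c-B_oC_c$.

Write the state as $(\xi,\zeta)$, and let $\epsilon_k=\ell^{N-k}(\xi_k-\zeta_k)$. Then $\|\xi-\zeta\|\le\|\epsilon\|$ and $\dot\epsilon=\ell A_\lambda\epsilon+\beta B_cK_o\zeta$. The derivative of $\xi^\top P_0\xi+\epsilon^\top P_1\epsilon$ is at most
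$$-\|\xi\|^2-\ell\|\epsilon\|^2+C\|\epsilon\|(\|\xi\|+\|\epsilon\|),$$
with $C$ independent of $\ell$ and $\beta$. Take $\ell$ large and rescale the quadratic form. ∎

The third lemma supplies an internal model of the type used in [16], [17].

**Lemma 3.** There is a globally Lipschitz function $\varphi:\mathbb R^{2n}\to\mathbb R$, depending only on $n$ and $\bar\omega$, such that every $s\in\mathcal T$ satisfies $s^{(2n)}=\varphi(s,\dot s,\dots,s^{(2n-1)})$.

*Proof.* The difference $\Delta$ of two elements of $\mathcal T$ is annihilated by a monic polynomial of degree $2n$ whose roots have modulus at most $\bar\omega$. Hence
$$|\Delta^{(2n)}(0)|\le(1+\bar\omega)^{2n}\max_{l<2n}|\Delta^{(l)}(0)|.$$
Thus $s^{(2n)}(0)$ is a Lipschitz function of the lower derivatives at zero. Extend this function to $\mathbb R^{2n}$ by McShane's theorem [18], and use the shift invariance of $\mathcal T$. ∎

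For signals in $\mathcal T$ with an invertible Hankel matrix, $\varphi$ is the prediction given by the Hankel equation of [3].

## III. Main Results

### A. A Lower Bound for Every Controller

**Theorem 1.** Let $r\ge4$, $0<\delta\le1/2$, and $x^0=\operatorname{col}(0,1,0,\dots,0,(r-2)!)$. There are $\kappa_0,c>0$, depending only on $r$ and $\delta$, with the following property. For every $\kappa\ge\kappa_0$, every $\Omega\ge1$, and every controller, some $b\in\mathcal B(\kappa,\Omega)$ with $b_3=\dots=b_{r-1}=1$ makes the solution of (2) from $x^0$ satisfy
$$\sup_{t\ge0}\ \max_{k\ge2}|x_k(t)|>c\,\Omega^{r-3-\delta}.$$

The proof assigns an amplitude $A$ and a time scale $T$ to the unmeasured motion, and repeatedly doubles $A/T^{1+\delta}$. If the controller does little, free polynomial growth doubles this quantity. If it acts, we alter the gains so that the same input and output are consistent with a faster motion. We first set up this iteration.

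*Polynomials.* Put $d=r-2$ and $c_d=(d-1)^{d-1}/d^d$. Let $\Pi_0$ consist of $\pm(1+s)^d$ and all trinomials $a_0+a_1s\pm s^d$ such that

$$
\max\{|a_0|,|a_1|\}=1,\qquad |a_0|^{d-1}\notin\big(\tfrac12c_d|a_1|^d,\ 2c_d|a_1|^d\big). \tag{3}
$$

A double zero of such a trinomial would force $|a_0|^{d-1}=c_d|a_1|^d\ne0$. Hence no member of the compact set $\Pi_0$ has a double zero in $[0,\infty)$.

Let $\Pi$ be the closed $\epsilon_0$-neighborhood of $\Pi_0$, in coefficient norm, among polynomials of degree $d$ with leading coefficient $\pm1$. By compactness and growth at infinity, we can fix $\epsilon_0,c_0\in(0,1)$ such that

$$
\max\{|\pi(s)|,|\pi'(s)|\}\ge c_0\qquad(\pi\in\Pi,\ s\ge0). \tag{4}
$$

Fix $D\ge9$ such that $s_1^{-d}\pi(s_1(1+s))$ lies within $\epsilon_0/2$ of $\pm(1+s)^d$ whenever $\pi\in\Pi$ and $s_1\ge D$.

*Constants.* In this subsection, $C$ depends only on $d$. We fix $\varepsilon\le1/4$ small, then $H\ge2/\varepsilon$ large, then $\ell\le1$ small, and finally $c_*<1$ small. Each depends only on $d$, $\delta$, and its predecessors. Set

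$$
\vartheta=\frac{\varepsilon\ell}{8(D+2)},\quad \Lambda=\frac{24\,d!\,H}{\vartheta},\quad \kappa_0=1+\Lambda,\quad h=\frac{3\Lambda^2}{\Omega},\quad \tau=\frac h\Lambda .
$$

Write $p_l=x_{l+2}$ for $0\le l\le d$, and keep $b_3=\dots=b_{r-1}=1$. Suppose, for a contradiction, that some controller ensures

$$
|p_l(t)|\le G:=c_*h^{-(d-1-\delta)}\qquad(t\ge0,\ 0\le l\le d) \tag{5}
$$

from $x^0$, for all such gains in $\mathcal B(\kappa,\Omega)$. In particular, $G\ge d!$.

*An input-driven filter.* Extend solutions backward to $[-h,0]$ with $u=0$. Define
$$\tau\dot{\hat u}=-\hat u+u,\qquad \hat u(-h)=0,\qquad q=p_d-\tau b_r\hat u.$$
Then

$$
\begin{gathered}
\dot y=b_1p_0,\qquad \dot p_0=b_2p_1,\qquad \dot p_l=p_{l+1}\quad(1\le l<d),\\
p_d=q+\tau b_r\hat u,\qquad \dot q=(b_r-\tau\dot b_r)\hat u .
\end{gathered}\tag{6}
$$

These coordinates are useful because the effective gain $b_r-\tau\dot b_r$ can jump although $b_r$ is Lipschitz.

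A *history* is a closed-loop solution on an interval $[-h,t']$, with $x(0)=x^0$, whose gains obey the bounds of $\mathcal B(\kappa_0,\Omega)$ and satisfy $b_r-\tau\dot b_r\ge0$. Every history can be continued, so (5) applies to it. Since $\dot q$ is a nonnegative multiple of $p_d-q$, we also have $|q|\le G$.

*Checkpoints.* Given $t_0$ and scales $A,T>0$, use the time $s=(t-t_0)/T$ and multiply $p_l$, $q$, $\hat u$ by $T^l/A$, $T^d/A$, $T^{d+1}/A$, respectively. We keep the same letters for the scaled variables. Their equations retain the form (6), and $h$, $\tau$, and the bound on $|p_d|,|q|$ become
$$\bar h=h/T,\qquad \bar\tau=\tau/T,\qquad \bar G=GT^d/A.$$
A history on $[-h,t_0+h]$ has a *checkpoint* at $t_0$, of *value* $A/T^{1+\delta}$, if the following hold in these units.

- **(C1)** For some $\pi\in\Pi$, we have $p_l(0)=\pi^{(l)}(0)$ for $l<d$ and $q(0)=\pi^{(d)}(0)$.
- **(C2)** $\int_0^{\bar h}|\hat u|\le\varepsilon/2$.
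- **(C3)** On $[0,\bar h]$, we have $b_r=1$, while $\ln b_1$ and $\ln b_2$ have modulus at most $1$ and are $(1/\bar h)$-Lipschitz.

Condition (C2) reserves a quiet interval during which the next change of $b_r$ can begin.

**Lemma 4.** Assume (5). If a history has a checkpoint of value $\Phi\ge1$ at $t_0$, then some history has a checkpoint of value at least $2\Phi$ at a time no earlier than $t_0+2h$.

*Proof.* Work in the units of the given checkpoint. We have $1\le|q(0)|\le\bar G\le c_*\bar h^{-(d-1-\delta)}$, where the last inequality uses $\Phi\ge1$. Therefore

$$
\bar h\le c_*^{1/d},\qquad \bar G\bar h^{d-1}\le c_*. \tag{7}
$$

Continue the history with $b_r=1$. Bring $\ln b_1$ and $\ln b_2$ linearly to zero on $[\bar h,2\bar h]$, and keep them there. Mark this *nominal* solution by a superscript $\circ$, and put $F(s)=\int_0^s|\hat u|$ along it. Call the intervals $[k\bar h,(k+1)\bar h]$ *blocks*, and call the integral of $|\hat u|$ over a set its *mass*. Since $\bar\tau|\hat u|=|p_d^\circ-q^\circ|\le2\bar G$, each block has mass at most $2\Lambda\bar G$.

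We will use one estimate twice. Suppose that $1\le m\le\bar h^{1-d}$, that $s_1+\bar h\le D+4$, and that

$$
F(s)\le4\varepsilon+2m\,2^{(s-s_1)/\bar h}\qquad(0\le s\le s_1+\bar h). \tag{8}
$$

By (6), $|q^\circ-\pi^{(d)}|\le F$ and $|p^\circ_{d-1}-\pi^{(d-1)}|\le\int_0^sF+\bar\tau F$. Each further integration multiplies the exponential term by at most $C\bar h$. The departure of $b_2^\circ$ from $1$ on $[0,2\bar h]$ changes $p_0^\circ$ by at most $C\bar h$. Hence, on $[0,s_1+\bar h]$,

$$
|p_l^\circ-\pi^{(l)}|\le C(\varepsilon+\bar h+m\bar h^{d-l})\qquad(0\le l<d). \tag{9}
$$

It suffices to find a checkpoint at some $s_1\ge2\bar h$ whose scales $A_+,T_+$, relative to the present ones, satisfy $A_+/T_+^{1+\delta}\ge2$.

**Step 1: The controller does little.** Suppose that $F(D+1)<\varepsilon$. Some block $[s_1,s_1+\bar h]\subset[D,D+1]$ has mass at most $\varepsilon/3$. Keep the nominal solution, and take
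$$T_+=s_1,\qquad A_+=|q^\circ(s_1)|\,s_1^d/d!.$$
By (9) with $m=1$, the new state corresponds to a polynomial within $C(\varepsilon+\bar h)$ of $s_1^{-d}\pi(s_1(1+s))$, with leading coefficient $\pm1$. This proves (C1). Since $|q^\circ(s_1)|\ge\frac23d!$, condition (C2) holds and $A_+/T_+^{1+\delta}\ge\frac23D^{1/2}\ge2$. Condition (C3) is immediate.

From now on, assume that $F(D+1)\ge\varepsilon$.

**Step 2: Select an action to amplify.** Write $F_k=F(k\bar h)$. Let $k_0$ be the first index with $F_{k_0}\ge\varepsilon$. By (C2), $k_0\ge2$, and clearly $k_0\bar h\le D+2$. Let $k_1\ge k_0$ be the first index with $F_{k_1+1}\le2F_{k_1}$. It exists because $F_k$ grows at most linearly. Choose an interval $J$ as follows.

(a) If $F_{k_1}\ge2\varepsilon$, let $J$ be the block ending at $k_1\bar h$. The choice of $k_0$ and $k_1$ gives $F_{k_1-1}\le F_{k_1}/2$. The mass of $J$ is therefore at least $\max\{\varepsilon,F_{k_1+1}/4\}$.

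(b) If $F_{k_1}<2\varepsilon$, then $k_1=k_0$ and $F_{k_1+1}<4\varepsilon$. The interval $[\bar h,k_0\bar h]$ has mass at least $\varepsilon/2$. Divide it into at most $4(D+2)/\ell$ runs of consecutive blocks, each of length at most $\ell$. Let $J$ be a run of largest mass.

Let $\mu$ be the mass of $J$, and set
$$s_0=\min J-\bar h,\qquad s_1=\max J,\qquad I=[s_0,s_1+\bar h],\qquad m=\max\{1,F(s_1+\bar h)\}.$$
In both cases $s_0\ge0$, $s_1\ge2\bar h$, and

$$
\mu\ge\vartheta m,\qquad m\le8\Lambda\bar G,\qquad m\bar h^{d-1}\le8\Lambda c_*. \tag{10}
$$

In case (b), we have $m=1$, and (8) is immediate. In case (a), (8) follows from $F_k\le2^{k-k_1}F_{k_1}$ for $k_0\le k\le k_1$. Moreover, for small $c_*$,
$$(k_1-k_0)\bar h\le\bar h\log_2(8\Lambda\bar h^{1-d}/\varepsilon)\le1,$$
so $s_1+\bar h\le D+4$. Thus (9) applies. Together with (4) and (10), it gives

$$
c_0/2\le\max\{|p_0^\circ(s_1)|,|p_1^\circ(s_1)|\}\le C. \tag{11}
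$$

**Step 3: Choose the new scales.** For $K\in\{Hm,4Hm\}$, define $T_+>0$ and $A_+$ by
$$A_+=KT_+^d=\max\{|p_0^\circ(s_1)|,\ T_+|p_1^\circ(s_1)|\}.$$
Put $a_0=p_0^\circ(s_1)/A_+$ and $a_1=T_+p_1^\circ(s_1)/A_+$. If either vanishes, (3) holds. Otherwise $|a_0|^{d-1}/|a_1|^d$ is proportional to $K$, so (3) holds for at least one of the two choices. Fix such a $K$. By (11), for large $H$,

$$
T_+\le CH^{-1/d}\le1,\qquad KT_+^{d-1}=A_+/T_+\ge c_0/2. \tag{12}
$$

Consequently, $A_+/T_+^{1+\delta}\ge(c_0/2)T_+^{-\delta}\ge2$ for large $H$.

The length of $I$ in the new units is $\rho=|I|/T_+$. We have $|I|=3\bar h$ in case (a), and $|I|\le\ell+2\bar h$ with $m=1$ in case (b). Hence (10) and (12) give
$$\rho\le CH\big(\ell+(\Lambda c_*)^{1/(d-1)}\big).$$
The choices of $\ell$ and $c_*$ make $\rho$ as small as needed below.

**Step 4: Amplify the action.** Choose a measurable set $E\subset J$ on which $\hat u$ has one sign and $|\int_E\hat u|\ge\mu/2$. On $[s_0,s_1]$, define
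$$
\beta_0(s)=\frac1{\bar\tau}\int_s^{s_1}\exp\Big(\frac{s-s'}{\bar\tau}\Big)\mathbf 1_E(s')\,ds',\qquad
\beta(s)=\beta_0(s)-\beta_0(s_0)\frac{s_1-s}{s_1-s_0}.
$$
The function $\beta$ vanishes at both endpoints, and we extend it by zero. Put $\Gamma=\beta-\bar\tau\dot\beta$. From $\beta_0-\bar\tau\dot\beta_0=\mathbf 1_E$ and $\beta_0(s_0)\le\exp(-\Lambda)$, we obtain
$$-\exp(-\Lambda)\le\beta\le1,\qquad |\dot\beta|\le2/\bar\tau,\qquad |\Gamma-\mathbf 1_E|\le2\exp(-\Lambda).$$
Since $2\exp(-\Lambda)\le\vartheta/4$, it follows from (10) that
$$\Big|\int\Gamma\hat u\Big|\ge\mu/4,\qquad \int|\Gamma\hat u|\le5\mu/4.$$

Keep the nominal input, but replace the last gain by $b_r=1+\lambda\beta$ on $I$. Then $q=q^\circ+\lambda\int_{s_0}^s\Gamma\hat u$. Because $|q^\circ|\le d!+m\le d!K/2$, some $\lambda>0$ gives
$$|q(s_1)|=d!K.$$
It satisfies $\lambda\mu\le6\,d!K$, and hence $\lambda\le\Lambda$. Thus $3/4\le b_r\le\kappa_0$ and $b_r-\bar\tau\dot b_r\ge1/2$. In the original time, $|\dot b_r|/b_r\le3\Lambda^2/h=\Omega$.

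On $I$, we have $|q-q^\circ|\le CK$ and $p_d-p_d^\circ=q-q^\circ+\bar\tau\lambda\beta\hat u$. Since $\bar\tau\lambda\le\bar h$ and $I$ has mass at most $m$,

$$
\int_I|p_d^\circ|+\int_I|p_d-p_d^\circ|\le CK|I|. \tag{13}
$$

**Step 5: Hide the change.** Choose $i\in\{0,1\}$ with $|a_i|=1$. On $I$, obtain $p_{d-1},\dots,p_i$ by integrating (6) from their nominal values at $s_0$, using $b_2^\circ$ if $i=0$. If $i=1$, set $p_0=p_0^\circ$.

Let $P_l=p_l/(KT_+^{d-l})$ denote these states in the new units, and define $P_l^\circ$ likewise. By (13), $|P_l-P_l^\circ|\le C\rho$ on $I$ for $l<d$. By (9) and (12), $|P_l^\circ|\le C(T_++\rho)$ for $2\le l<d$. Integrating over $I$, and using (13) when $d=2$, shows that $P_1^\circ$ and $P_0^\circ$ vary by at most $C\rho$. Therefore both solutions satisfy, on $I$,

$$
|P_0-a_0|+|P_1-a_1|\le C\rho,\qquad |P_l|\le C(T_++\rho)\quad(2\le l<d). \tag{14}
$$

In particular, the ratio $R=p_i^\circ/p_i$ is well defined, equals $1$ at $s_0$, and satisfies $|\ln R|\le C\rho\le1$. Set
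$$b_{i+1}=b_{i+1}^\circ R\quad\text{on }I.$$
Then $b_{i+1}p_i=b_{i+1}^\circ p_i^\circ$. All equations (6) now hold, and $y$ is unchanged. The modified trajectory has the same input and output as the nominal one up to $s_1+\bar h$, so it is a solution for the same controller. If $I$ meets the artificial interval $t\le0$, the state is unchanged there because $u=0$.

It remains to bound the rate of $R$. If $i+1<d$, then (14) gives $|\frac{d}{ds}\ln R|\le C/T_+$. Otherwise $i=1$ and $d=2$. In that case,
$$|p_1|,|p_1^\circ|\ge KT_+/2\ge c_0/4,\qquad |p_2|+|p_2^\circ|\le CK+4\Lambda\bar G.$$
In either case, (7) yields
$$\bar h\,\Big|\frac{d}{ds}\ln R\Big|\le C\rho+C\Lambda c_*\le1.$$
Hence $|\ln b_{i+1}|\le2$ on $I$, and its rate in the original time is at most $2/h\le\Omega$. The modified trajectory is a history.

Finally, we verify the checkpoint at $s_1$. Condition (C1) follows from (3), (12), (14), and $|q(s_1)|=d!K$. The mass of $[s_1,s_1+\bar h]$ in the new units is at most $m/K\le\varepsilon/2$, which is (C2). On that block, $b_r=1$ and $b_1^\circ=b_2^\circ=1$, so the bounds on $R$ give (C3). ∎

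*Proof of Theorem 1.* Assume (5). Since $G\ge1$, we have $h\le c_*^{1/d}$. With unit gains on $[-h,0]$, the state satisfies $p_0(t)=1+t^d$ there. For small $c_*$, this gives a checkpoint at $-h$ with $A=T=1$.

Lemma 4 now produces checkpoints at positive times with arbitrarily large values. At each of them, (C1), (4), and the bounds on $p_0,p_1,q$ give
$$A/T^d\le G,\qquad c_0A\le G\max\{1,T\}.$$
Use the first inequality if $T\le1$ and the second if $T>1$. In both cases $A/T^{1+\delta}\le G/c_0$, a contradiction. Thus (5) fails, and the theorem holds with $c=c_*(3\Lambda^2)^{-(d-1-\delta)}$. ∎

For conventional regulators, the unfavorable gains can be generated by an exosystem.

**Corollary 1.** In Theorem 1, suppose that the controller has the form $\dot\zeta=\alpha(t,\zeta,y)$, $u=\alpha_0(t,\zeta,y)$, with locally Lipschitz functions and fixed $\zeta(0)$. Then the gains can be taken as $b_k=\exp(w_k^\top v)$, where $v$ is generated by an exosystem satisfying Assumption 1. The exosystem, including its order, may depend on the controller.

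*Proof.* The strict inequality of Theorem 1 occurs on some finite interval $[0,t_*]$. Extend each $\ln b_k$ from this interval to an even function of period $2t_*$. Its Fejér means are trigonometric polynomials that obey the same range and Lipschitz bounds and converge uniformly. The inequality persists by continuous dependence of solutions. ∎

The plants in Corollary 1 belong to the class (1) and have $\mathbf u=0$. The overshoot is therefore present even when there is no steady-state input to learn.

### B. A Controller Attaining the Exponent

Applying Lemma 2 directly to $y$, at a speed proportional to $\Omega$, gives an overshoot bound of order $\Omega^{r-1}$. Two powers can be saved by waiting for zeros of $y$ and $\dot y$ before using high gain. Acting at zeros of $\dot y$ is a familiar device in second-order sliding mode control [19].

**Theorem 2.** Let $r\ge2$ and $\kappa\ge1$. There is $C=C(r,\kappa)$ such that, for every $\Omega\ge1$, some controller using $y$ and its exact left derivative gives
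$$\|x(t)\|\le C\,\Omega^{\max\{r-3,0\}}\,2^{-t/3}\|x(0)\|$$
for (2), for all $x(0)$ and all $b\in\mathcal B(\kappa,\Omega)$.

*Proof.* All constants depend only on $r$ and $\kappa$. We first construct a cycle of three phases that starts from $\|x\|\le1$. On intervals of length at most one, the free response of (2) is uniformly bounded. A constant input $u$, applied for a time $t$, adds to $x_k$ a term with the sign of $u$ and modulus at least $c|u|t^{r-k+1}$.

*Phase 1.* Apply a constant input of sign opposite to $y$ until $y=0$. For a sufficiently large fixed magnitude, this takes at most one time unit, and $\|x\|\le C$ throughout.

*Phase 2.* Apply a constant input of sign opposite to $\dot y=b_1x_2$ until $\dot y=0$. During this phase, $|x_2|$ is at most the modulus of its free response. A sufficiently large fixed magnitude makes the phase so short that $|y|\le1/8$. Again $\|x\|\le C$.

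*Phase 3.* Apply Lemma 2 with $N=r-1$ and $\bar\beta=\kappa^r$. Put $L=L_0\Omega$, restart the clock, and use
$$\dot\zeta=L(A_o\zeta+B_o\dot y),\qquad \zeta(0)=0,\qquad u=L^NK_o\zeta$$
for one time unit. Define $\xi_k=L^{1-k}b_1\cdots b_kx_{k+1}$ for $1\le k\le N$, and $Z=\operatorname{col}(\xi,\zeta)$. Then $\xi_1=\dot y$ and
$$\dot Z=L\mathcal A(b_1\cdots b_r)Z+\psi,\qquad \|\psi\|\le r\Omega\|Z\|.$$
For large $L_0$, Lemma 2 gives $\|Z(t)\|\le C\exp(-cLt)\|Z(0)\|$, with $C,c$ independent of $L_0$. Phase 2 ensures $\xi_1(0)=0$, so $\|Z(0)\|\le C/L$. Hence
$$|x_k(t)|\le CL^{k-3}\exp(-cLt)\quad(2\le k\le r),\qquad |y(t)|\le1/8+C/L^2.$$
For large $L_0$, the phase ends with $\|x\|\le1/2$.

The cycle lasts between one and three time units, and its peak is at most $C\Omega^{\max\{r-3,0\}}$. By linearity of the plant, it can be scaled to any known bound on $\|x\|$.

To obtain a first bound, apply $u=0$ on $[0,1]$. By Lemma 1, a fixed multiple $A_0$ of $\max_{[0,1]}|y|$ satisfies $\|x(1)\|\le A_0\le C\|x(0)\|$. If $A_0=0$, keep $u=0$. Otherwise run the cycle with the successive bounds $A_0,A_0/2,A_0/4,\dots$. Each phase has a unique solution, and only finitely many phases occur in finite time, so the controller is well posed. ∎

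Theorems 1 and 2, with the trivial bound $G_r\ge1$, answer Problem 2 for wide gain ranges.

**Corollary 2.** For every $r\ge2$,
$$
\lim_{\kappa\to\infty}\liminf_{\Omega\to\infty}\frac{\ln G_r(\kappa,\Omega)}{\ln\Omega}
=\lim_{\kappa\to\infty}\limsup_{\Omega\to\infty}\frac{\ln G_r(\kappa,\Omega)}{\ln\Omega}
=\max\{r-3,0\}.
$$

**Remark 1.** Suppose that the sensor also varies, so that $y=b_0(t)x_1$ with $b_0$ obeying the same bounds. The exponent then becomes $\max\{r-2,0\}$. Indeed, adjoining the state $\int_0^ty$ produces a chain of length $r+1$. Theorem 2 applies to that chain, and Theorem 1 concerns only its states other than the first.

### C. Global Regulation with Uncertain Links

We return to (1). Put $N=r+2n$. For $j\ge1$, let $A_j,B_j,K_j,P_j$ and $\mathcal A_j$ be given by Lemma 2 with $\bar\beta=j$. Choose nondecreasing numbers $c_j\ge1$ that bound $\|P_j\|$, $\|P_j^{-1}\|$, and $\int_0^\infty|K_j\exp(A_js)B_j|\,ds$. Set
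$$L_0=1,\qquad L_j=4^jc_j^3L_{j-1}^N.$$

Fix $\theta>0$. The regulator runs in stages, starting with $t_1=0$. During stage $j$, let $e_j(t)=e(t_j)\exp(t_j-t)$ and $\tilde e=e-e_j$, and use

$$
\begin{aligned}
\dot\eta&=A_c\eta+B_c(\varphi(\eta)+\nu),& u&=\eta_1,& \eta&\in\mathbb R^{2n},\\
\dot\zeta&=L_j(A_j\zeta+B_j\tilde e),& \nu&=L_j^NK_j\zeta,& \zeta(t_j)&=0.
\end{aligned}\tag{15}
$$

The stage ends at the first time $t_{j+1}$, if there is one, at which $|\tilde e|=2^{-j}\theta$ or $\int_{t_j}^t\tilde e^2=1$.

**Theorem 3.** Under Assumptions 1–3, the regulator (15), which depends only on $r,n,\bar\omega,\theta$, solves Problem 1. Every solution has finitely many stages and satisfies

$$
|e(t)-e(0)\exp(-t)|<\theta\qquad(t\ge0). \tag{16}
$$

*Proof.* Summing the thresholds $2^{-j}\theta$ gives (16) for as long as the solution exists. Hence $e$ is bounded, and so is $\bar z$ by Assumption 3. Below, $C$ may depend on the plant and the initial conditions, but not on $j$.

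Let $\eta^\star=\operatorname{col}(\mathbf u,\dots,\mathbf u^{(2n-1)})$ and $X=\operatorname{col}(x-\mathbf x,\eta-\eta^\star)$. Put $b_k=1$ for $k>r$ and $X_{N+1}=\nu$. Smoothness and Lemma 3 give
$$\dot X_k=b_kX_{k+1}+\phi_k,\qquad |\phi_k|\le C(\|\bar z\|+|X_1|+\dots+|X_k|),$$
with $X_1=e$, $1/C\le b_k\le C$, and $|\dot b_k|\le C(1+|X_2|)$. Through stage $j$, we have $|\nu|\le\theta c_jL_j^N$. Lemma 1, with Grönwall's inequality for $t\le1$, yields

$$
\|X\|\le Cc_jL_j^N\quad\text{through stage }j. \tag{17}
$$

In particular, there is no finite escape within a stage.

We show that a stage with large $j$ never ends. Write $L=L_j$, and define
$$\xi_1=\tilde e,\qquad \xi_k=L^{1-k}b_1\cdots b_{k-1}X_k\quad(k\ge2),\qquad Z=\operatorname{col}(\xi,\zeta).$$
For large $j$, the product $\beta=b_1\cdots b_r$ stays in $[1/j,j]$, and
$$\dot Z=L\mathcal A_j(\beta)Z+\psi,\qquad \|\psi\|\le C(\|Z\|+L\|Z\|^2+\|\bar z\|+|e_j|).$$
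Put $W=Z^\top P_jZ$. On the set $W\le9^{-j}c_j^{-3}$, we have $\|Z\|\le3^{-j}/c_j$. For large $j$, it follows that

$$
\dot W\le-\frac L4\|Z\|^2+\frac{Cc_j^2}{L}(\|\bar z\|^2+e_j^2) \tag{18}
$$

on this set. On its boundary, $\|Z\|\ge3^{-j}c_j^{-2}$. Since $L\ge4^jc_j^3$, the right side of (18) is negative there for large $j$.

At $t_j$, both $\xi_1$ and $\zeta$ vanish. Hence (17) gives
$$\|Z(t_j)\|\le Cc_{j-1}L_{j-1}^N/L_j\le C4^{-j}c_j^{-2}.$$
The stage therefore starts inside the set and stays there. In particular, $|\tilde e|\le3^{-j}<2^{-j}\theta$.

During any stage, $\int\tilde e^2\le1$, so Assumption 3 gives $\int(\|\bar z\|^2+e_j^2)\le C$. Integrating (18) gives
$$\int\tilde e^2\le4/L+Cc_j^2/L^2<1/2$$
for large $j$. Neither switching condition is reached.

There is thus a final stage, and it lasts forever. In it, $X$ is bounded by (17), and $\zeta$ is bounded because $A_j$ is Hurwitz. Moreover, $e$ is square integrable and $\dot e$ is bounded. Barbalat's lemma gives $e(t)\to0$. ∎

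## IV. Practical Example: Repulsive Magnetic Levitation

The model in [3] is
$$
\dot x_1=x_2,\qquad \dot x_2=\frac{C_m}{m_g}\frac{x_3}{x_1^2}-g,\qquad
\dot x_3=-\frac{R_c}{L_c}x_3-\frac{K_b}{L_c}x_2+\frac{u}{L_c}+d(t),
$$
where $y=x_1>0$ is the air gap and the physical constants are positive and unknown. Let $y_{\rm ref}>0$ be constant. Let $d(t)$ be a sinusoid of unknown amplitude and phase, with unknown frequency at most $\bar\omega$.

For $y>0$, the model has the form (1) with no $z$-subsystem and
$$b_1=1,\qquad b_2=\frac{C_m}{m_gy^2},\qquad b_3=\frac1{L_c}.$$
Its steady-state input is $\mathbf u=R_cm_gg\,y_{\rm ref}^2/C_m-L_cd(t)$, so Assumption 2 holds with $n=3$.

Choose $\theta=\frac12\min\{y(0),y_{\rm ref}\}$. Extend $b_2$ from $y\ge\theta/2$ to a smooth positive function on $\mathbb R$, and apply Theorem 3. By (16),
$$y(t)>\min\{y(0),y_{\rm ref}\}-\theta=\theta,$$
so the extension is never used. The regulator keeps the gap positive, keeps all states bounded, and gives $y(t)\to y_{\rm ref}$, from every positive initial gap and every initial velocity and current.

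This settles the solvability of the benchmark for the model as written. The guarantee concerns the regulator (15), and does not establish convergence of the particular regulator simulated in [3].

## V. Conclusion

Constant links are not needed for asymptotic regulation of the minimum-phase plants considered here, but they matter for transients. For the bare chain, unknown links of speed $\Omega$ permit overshoot bounded independently of $\Omega$ when $r\le3$. For $r\ge4$, the optimal worst-case exponent among deterministic controllers tends to $r-3$ as the gain range widens. The third-order levitation example has the largest relative degree at which this cost is absent.

The exact exponent for a fixed $\kappa$ remains open, and the threshold $\kappa_0$ obtained here is very large. The controllers are existence constructions: Theorem 2 uses exact differentiation, and Theorem 3 uses rapidly growing gains. Neither has been analyzed under measurement noise.
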